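\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Budget games without constant-factor\\ approximate pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a budget game, an overloaded resource divides its budget in proportion to the demands on it.
Such a game need not have a pure Nash equilibrium.
We show that no constant approximation factor restores existence, even if every player has only two strategies.
If demands are at most $\delta$ times the budgets and strategy sets are arbitrary, the best factor that can be guaranteed is $\ln\delta-\Theta(\ln\ln\delta)$ as $\delta\to\infty$.
For every constant $\alpha$ and every sufficiently large $\delta$, it is {\sf NP}-hard to tell games with an exact pure equilibrium from games without an $\alpha$-approximate one.
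Ordered budget games, which always have equilibria, also lose every constant-factor guarantee if each resource keeps its own fixed order of the tasks.
\end{abstract}

\section{Introduction}

When several providers sell to a client with limited funds, each of them earns less than he would alone.
The same happens when several jobs share a server of limited capacity.
Drees, Riechers and Skopalik \cite{DRS14} model such markets as \emph{budget games}.
Players select tasks, tasks place demands on resources, and each resource pays out at most its budget.
In the \emph{standard} variant, a scarce budget is divided proportionally.
In the \emph{ordered} variant, tasks are served in the order of their arrival.

They show that ordered budget games always have a pure Nash equilibrium, whereas standard budget games may have none and the decision problem is {\sf NP}-complete.
One might hope that this difference disappears if players are reluctant to move.
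A provider will hardly change his product for a marginal gain.
Suppose he does so only if his revenue grows by more than a factor of $\alpha$.
Is there an $\alpha$ for which every standard budget game has a stable state?

We answer this question in the negative.
We also determine, up to lower-order terms, how $\alpha$ has to grow with the largest ratio $\delta$ between a demand and the corresponding budget.

\subsubsection*{Related Work}

The closest work is by Drees, Feldotto, Riechers and Skopalik \cite{DFRS15}.
They introduced the parameter $\delta$ and the threshold $\alpha_\delta$ above which approximate pure equilibria always exist.
They gave upper and lower bounds, for example $1.154\le\alpha_1\le1.419$, and proved {\sf NP}-hardness below the lower bound.
Evaluated for $\delta\ge4$, their potential argument gives $\alpha_\delta\le1+\ln\delta$.
Their lower bound needs a comment.
Theorem~4.4 of the arXiv version states it for all $\delta>0$, with a formula that grows like $\sqrt\delta$.
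However, the calculation uses an auxiliary load of $1-\delta$ and so requires $\delta\le1$.
For large $\delta$, the formula would contradict the logarithmic upper bound.
Their separate example for $\delta>1$ excludes only factors below~$2$.
We know of no earlier proof that $\alpha_\delta$ is unbounded.

Positive results are available for restricted games.
Drees et al.\ \cite{DFRS18} showed that matroid budget games have approximate equilibria whose factor depends on the ratio between the demands of a player.
Siialov et al.\ \cite{SSZ26} study a class of games that includes proportional sharing with resource-dependent weights.
They obtain factors tending to~$1$ when the resources are fixed, the weights lie in a fixed positive interval and each resource is available to a growing number of players.

In cost-minimization games, Chen and Roughgarden \cite{CR09} used a logarithmic approximate potential for weighted network design.
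Our potential is of the same kind as those in \cite{CR09,DFRS15}, but it discounts the largest demand on each resource.
Christodoulou et al.\ \cite{CGGPW} proved super-constant lower bounds for weighted congestion games and showed how to turn non-existence examples into hardness results.
We follow this pattern, with the covering problems already used in \cite{DRS14}.

Finally, our constructions rely on digraphs without short cycles in which every small set of vertices has a common in-neighbor.
Anbalagan et al.\ \cite{AHLNVW} derived their existence from a theorem of Haight \cite{Haight}.
They used them to show that well-supported equilibria of bimatrix games need large supports.

\subsubsection*{Our Contribution}

For every $\alpha\ge1$, we construct a standard budget game without an $\alpha$-approximate pure Nash equilibrium.
In a first version, every player has two strategies, but the demands are very large.
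In a second version, the players have more strategies and $\delta=\mathcal O(\alpha^3e^\alpha)$ suffices.
Together with an improved upper bound, this gives
\[
 \ln\delta-3\ln\ln\delta-4\;\le\;\alpha_\delta\;\le\;\ln\delta-\ln\ln\delta+7
 \qquad\text{for all }\delta\ge e^{10}.
\]
The threshold for the \emph{convergence} of improvement steps is $\ln\delta-\ln\ln\delta\pm\mathcal O(1)$ in the same range.
So to first order, the mere existence of a stable state requires the same factor as convergence from every initial state.

We also strengthen the hardness results of \cite{DRS14,DFRS15} to an arbitrary constant gap $\alpha$, again with $\delta=\mathcal O(\alpha^3e^\alpha)$.
For ordered budget games, we show that no constant factor can be guaranteed if the resource-specific orders are not updated after a move.

Our games without approximate equilibria are very large: the number of players is a tower function of $\alpha$.
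We do not improve the bounds for $\delta\le1$, and the coefficient of $\ln\ln\delta$ in $\alpha_\delta$ remains open.

\section{Model}

A \emph{budget game} has a finite set $\mathcal N$ of players and a finite set $\mathcal R$ of resources with budgets $b_r>0$.
A \emph{task} $t$ has a demand $t(r)\ge0$ on each resource $r$.
It is \emph{connected} to $r$ if $t(r)>0$ and \emph{fully connected} if $t(r)=b_r$.
Player $i$ owns finitely many tasks, and his strategy set $\mathcal S_i$ is a family of sets of these tasks.
In all our examples, each strategy consists of a single task, and we identify the two.

For a strategy profile $s$, let $s_i(r)=\sum_{t\in s_i}t(r)$ and call $\ell_r(s)=\sum_{i}s_i(r)$ the \emph{load} of $r$.
In a \emph{standard budget game}, the utility of player $i$ is
\[
 u_i(s)=\sum_{r\in\mathcal R}\frac{b_r\cdot s_i(r)}{\max(b_r,\ell_r(s))}.
\]
Following \cite{DFRS15}, we call a standard budget game a \emph{$\delta$-share game} if $s_i(r)\le\delta b_r$ for all $i$, all $s_i\in\mathcal S_i$ and all $r$.

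In an \emph{ordered budget game}, each resource $r$ has a total order $\prec_r$ on the tasks.
A chosen task $t$ receives $\min(t(r),\max(0,b_r-x))$ from $r$, where $x$ is the total demand on $r$ of the chosen tasks that precede $t$.
In \cite{DRS14}, newly chosen tasks are sent to the end of every order.
If the orders never change, we speak of a game with \emph{fixed orders}.

Let $\alpha\ge1$.
A change from $s_i$ to $s_i'$ is an \emph{$\alpha$-move} if $u_i(s_i',s_{-i})>\alpha\cdot u_i(s)$.
A profile that admits no $\alpha$-move is an \emph{$\alpha$-approximate pure Nash equilibrium} ($\alpha$-NE), and a $1$-NE is a pure Nash equilibrium (NE).
Let $\alpha_\delta$ be the infimum of all $\alpha\ge1$ such that every $\delta$-share game has an $\alpha$-NE.
Let $\beta_\delta$ be the infimum of all $\alpha\ge1$ such that no $\delta$-share game has an infinite sequence of $\alpha$-moves.
Clearly, $1\le\alpha_\delta\le\beta_\delta$.
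We write $H_k=\sum_{j=1}^k1/j$ and recall that $H_k>\ln k$.

\section{Convergence towards Approximate Equilibria}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
 Let $\alpha\ge14$ and $\delta\le\alpha e^\alpha/600$.
 In a $\delta$-share game, every sequence of $\alpha$-moves is finite.
 In particular, an $\alpha$-NE exists.
\end{theorem}

\begin{proof}
 Set $\varepsilon=2/\alpha$ and $\theta=1-\varepsilon$.
 For a finite multiset $X$ of numbers in $(0,\delta]$, let $z(X)=1+\sum_{x\in X}x$ and let $\mu(X)$ be its largest element, with $\mu(\emptyset)=0$.
 Define
 \[
  \psi(X)=\ln\bigl(z(X)-\theta\mu(X)\bigr)+\frac{\theta\mu(X)}{z(X)},
  \qquad
  \phi(X)=\psi(X)-\frac{2}{z(X)}.
 \]
 Note that $\psi(X)=\ln z(X)-h(\theta\mu(X)/z(X))$, where $h(x)=-\ln(1-x)-x$ is nonnegative and increasing on $[0,1)$.

 Let $X'$ arise from $X$ by adding an element $d\in(0,\delta]$.
 We abbreviate $y=z(X)$, $z=y+d$, $\mu=\mu(X)$ and $\mu'=\max(\mu,d)$.
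 On a resource with budget $1$ and demands $X'$, the demand $d$ earns $u=d/\max(1,z-1)$.
 Let $w=d/z$, so $w\le u$.
 We claim that
 \begin{equation}\label{eq:marginal}
  u\;\le\;\phi(X')-\phi(X)\;\le\;\alpha u.
 \end{equation}

 Consider the left inequality.
 If $d\le\mu$, the argument of $h$ decreases, and so $\psi(X')-\psi(X)\ge\ln(z/y)\ge w$.
 If $d>\mu$, we use $\psi(X)\le\ln y$ to get
 \[
  \psi(X')-\psi(X)\ge\ln\frac{y+\varepsilon d}{y}+\theta w\ge\frac{\varepsilon d}{y+\varepsilon d}+\theta w\ge w.
 \]
 Since $2/y-2/z=2w/y\ge2w/z$, both cases give $\phi(X')-\phi(X)\ge d(z+2)/z^2$.
 This is at least $u$, because $z+2\ge z^2$ for $1\le z\le2$ and $(z+2)(z-1)\ge z^2$ for $z\ge2$.

 For the right inequality, observe that $\theta\mu'/z-\theta\mu/y\le w$ and $2w/y\le2w$.
 It therefore suffices to show that
 \[
  \Lambda:=\ln\frac{z-\theta\mu'}{y-\theta\mu}\le(\alpha-3)w.
 \]
 The denominator is at least $\max(1,\varepsilon y)$.
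 The numerator is at most $y+\varepsilon d$, and it exceeds the denominator by at most $d$.
 If $y\le\varepsilon d$, then $\Lambda\le\ln(2\varepsilon\delta)\le\alpha-\ln150\le\alpha-5$ and $1/w\le1+\varepsilon$.
 Hence $\Lambda/w\le(\alpha-5)(1+2/\alpha)\le\alpha-3$.
 Otherwise, $\tau:=d/y<1/\varepsilon$ and
 \[
  \frac\Lambda w\le\Bigl(1+\frac1\tau\Bigr)\ln\Bigl(1+\frac\tau\varepsilon\Bigr)
  \le\ln\Bigl(1+\frac1{\varepsilon^2}\Bigr)+\frac1\varepsilon
  =\ln\Bigl(1+\frac{\alpha^2}4\Bigr)+\frac\alpha2 .
 \]
 For $\alpha\ge14$, this is at most $\alpha-3$, which proves (\ref{eq:marginal}).

 Now let $X_r(s)$ be the multiset of the positive values $s_i(r)/b_r$ and set $\Phi(s)=\sum_rb_r\,\phi(X_r(s))$.
 Define $\Phi(s_{-i})$ in the same way without player $i$.
 Multiplying (\ref{eq:marginal}) by $b_r$ and summing over the resources used by $i$ yields $u_i(s)\le\Phi(s)-\Phi(s_{-i})\le\alpha u_i(s)$ for every $s$.
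 If an $\alpha$-move of $i$ leads from $s$ to $s'$, then
 \[
  \Phi(s')-\Phi(s_{-i})\ge u_i(s')>\alpha u_i(s)\ge\Phi(s)-\Phi(s_{-i}).
 \]
 Thus $\Phi$ increases strictly, and no profile is visited twice.
\end{proof}

For convergence, this bound on $\delta$ is optimal up to a constant factor.
The following example is also the starting point for the next section.

\begin{theorem}\label{thm:cycle}
 Let $\alpha\ge1$ and $\delta\ge2\alpha\lceil e^\alpha\rceil$.
 There is a $\delta$-share game with an infinite sequence of $\alpha$-moves.
\end{theorem}

\begin{proof}
 Let $k=\lceil e^\alpha\rceil$.
 For each $i\in\mathbb Z_{2k+1}$, there is a player $i$ and a resource $r_i$ with budget $1$.
 Player $i$ is either \emph{at home}, with demand $\delta$ on $r_i$, or \emph{away}, with demand $1$ on each of $r_{i-k},\dots,r_{i-1}$.

 Suppose exactly the players $1,\dots,k$ are away.
 Then $r_j$ has load $k-j$ for $1\le j\le k$.
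 By going away, player $k+1$ raises his utility from $1$ to $H_k>\alpha$.
 Player $1$ uses only resources whose owners are at home, so he earns at most $k/\delta\le1/(2\alpha)$.
 By returning home, he now obtains $\delta/(\delta+k)>1/2$.
 After these two $\alpha$-moves, exactly the players $2,\dots,k+1$ are away, and we can repeat the argument.
\end{proof}

\begin{corollary}\label{cor:beta}
 For $\delta\ge e^{10}$, we have $\ln\delta-\ln\ln\delta-2\le\beta_\delta\le\ln\delta-\ln\ln\delta+7$.
\end{corollary}

\begin{proof}
 Let $\lambda=\ln\delta$.
 For $\alpha=\lambda-\ln\lambda+7$, we have $\alpha\ge14$ and $\alpha\ge(1-1/e)\lambda$.
 Hence $\alpha e^\alpha\ge(1-1/e)e^7\delta\ge600\delta$, and Theorem~\ref{thm:upper} applies.
 For $\alpha=\lambda-\ln\lambda-2$, we have $2\alpha\lceil e^\alpha\rceil\le4\lambda e^\alpha\le\delta$, and Theorem~\ref{thm:cycle} applies.
\end{proof}

\section{Standard Budget Games}

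A cycle of moves does not rule out an equilibrium.
In the game above, for instance, nobody moves if everyone is at home.
We remove all stable states with three ingredients.
A \emph{pool} attracts players whenever few are away.
A suitable digraph replaces the ring, so that the gain of $H_k$ is available for \emph{every} moderately large set of away players.
Additional players, the \emph{collectors}, destabilize the profiles in which many players are away.

The digraph is given by the following result of Anbalagan et al.\ \cite[Theorem~4.4]{AHLNVW}.
For completeness, we include a short direct proof.
It is in the spirit of the product constructions of Haight \cite{Haight} and Ruzsa \cite{Ruzsa}.

\begin{lemma}\label{lem:digraph}
 For every integer $g\ge1$, there is a finite nonempty digraph $D=(V,E)$ with the following properties.
 \begin{enumerate}
  \item[(a)] $D$ has no directed cycle of length at most $g$. In particular, it has no loop.
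  \item[(b)] For every $U\subseteq V$ with $|U|\le g$, some vertex has an arc to all vertices of $U$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 A map $F:V^g\to V$ defines a digraph with arcs from $F(v_1,\dots,v_g)$ to each of $v_1,\dots,v_g$, for all tuples in $V^g$.
 Every such digraph satisfies (b).
 By induction on $j$, we find one without closed walks of the lengths $1,\dots,j$.
 For $j=0$, a single vertex suffices.

 Let $j\ge1$ and let $(V,F)$ be a solution for $j-1$.
 Let $\Pi$ be the set of all maps $V\to\{1,\dots,g\}$ and set $V'=V\times\mathbb Z_{j+1}^{\Pi}$.
 Define $F'((v_1,x_1),\dots,(v_g,x_g))=(v,x)$ by
 \[
  v=F(v_1,\dots,v_g)\qquad\text{and}\qquad x(\pi)=x_{\pi(v)}(\pi)+1\quad\text{for all }\pi\in\Pi.
 \]
 The projection to $V$ maps arcs to arcs, so there is no closed walk of length $1,\dots,j-1$.
 Suppose $(v^0,x^0),\dots,(v^j,x^j)=(v^0,x^0)$ is a closed walk.
 The vertices $v^0,\dots,v^{j-1}$ are distinct, as the projection would otherwise contain a shorter closed walk.
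 For each $i<j$, the vertex $(v^i,x^i)$ is the image under $F'$ of a tuple that has $(v^{i+1},x^{i+1})$ in some position $m_i$.
 Choose $\pi$ with $\pi(v^i)=m_i$ for all $i<j$.
 Then $x^i(\pi)=x^{i+1}(\pi)+1$ for all $i<j$.
 Summing up gives $j\equiv0\pmod{j+1}$, a contradiction.
\end{proof}

For the rest of the paper, we associate the following integers with a given $\alpha\ge1$:
\[
 a=\lceil\alpha\rceil,\qquad k=\lceil e^\alpha\rceil,\qquad g=144a^4k,
\]
\[
 P=2ak,\qquad K=4aP,\qquad M=2aK=16a^3k.
\]
Note that $a\le k$ and $H_k>\alpha$.
Let $D=(V,E)$ be the digraph of Lemma~\ref{lem:digraph} for this $g$, and let $N^+(v)$ be the set of out-neighbors of $v$.

Our games share the following part.
Each $v\in V$ is a player, called a \emph{provider}, and has a resource $r_v$ with budget $1$.
There is also the pool $p$, a resource with budget $P$.
Provider $v$ has a \emph{home task} $h_v$ with demand $\Delta$ on $r_v$, where $\Delta\ge1$ is chosen later.
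His other strategies are \emph{away tasks} $t_{v,L}$ for certain sets $L\subseteq N^+(v)$.
The task $t_{v,L}$ has demand $1$ on every $r_w$ with $w\in L$ and demand $2a$ on $p$.
All demands we do not mention are $0$.
We consider two choices of away tasks:
\begin{enumerate}
 \item[(I)] only the set $L=N^+(v)$;
 \item[(II)] all sets $L\subseteq N^+(v)$ with $|L|\le k$.
\end{enumerate}
Given a profile, $A\subseteq V$ denotes the set of providers who are away.
We call $r_v$ \emph{vacant} if $v\in A$ and \emph{occupied} otherwise.

\begin{lemma}\label{lem:harmonic}
 Assume (I) or (II).
 Consider a profile in which $|A|\le g$ and only providers place demand on $p$ and on the resources $r_v$.
 Then some provider has an $\alpha$-move.
\end{lemma}

\begin{proof}
 By Lemma~\ref{lem:digraph}, there is a provider $v$ with $A\subseteq N^+(v)$.
 As $D$ has no loops, $v$ is at home and earns at most $1$.

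 Suppose $|A|<k$.
 If $v$ switches to any away task, the load of the pool is at most $2ak=P$.
 He therefore earns at least $2a>\alpha$.

 Suppose $|A|\ge k$.
 Since $|A|\le g$, the subgraph induced by $A$ is acyclic.
 Enumerate $A$ as $w_1,w_2,\dots$ so that every arc within $A$ leads from a smaller to a larger index.
 The resource $r_{w_j}$ is vacant, and only $w_1,\dots,w_{j-1}$ can currently have demand on it.
 Its load is thus at most $j-1$.
 Provider $v$ has an away task with $L\supseteq\{w_1,\dots,w_k\}$, and it earns him at least $H_k>\alpha$.
\end{proof}

If the demands may be arbitrarily large, one collector completes the construction.

\begin{theorem}\label{thm:two}
 For every $\alpha\ge1$, there is a standard budget game without an $\alpha$-NE in which every player chooses one of two tasks.
\end{theorem}

\begin{proof}
 Let $n=|V|$, $\sigma=3a(n+2a)$ and $\Delta=2n\sigma$, and use the away tasks (I).
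 We add one collector and a resource $q$ with budget $K$.
 The collector is either \emph{idle}, with demand $K$ on $q$, or \emph{active}, with demand $\sigma$ on every $r_v$ and demand $\sigma P$ on $p$.
 Assume that there is an $\alpha$-NE.

 Suppose the collector is active in it.
 A provider $v\in A$ earns at most $(n+2a)/\sigma=1/(3a)$.
 The load of $r_v$ is at most $n+\sigma\le\Delta$, so he would earn at least $1/2$ at home.
 Hence $A=\emptyset$.
 But then the collector earns at most $P+n\sigma/\Delta<4P=K/a$, and becoming idle is an $\alpha$-move.

 So the collector is idle.
 Every vacant resource has load at most $n\le\sigma$, and by becoming active he would earn at least $|A|/2$.
 Therefore $|A|\le2aK\le g$, and Lemma~\ref{lem:harmonic} yields a contradiction.
\end{proof}

In this game, $\Delta$ has to grow with $|V|$, because the collector receives a little from every occupied resource.
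To get close to Theorem~\ref{thm:upper}, the demands must not depend on the size of $D$.
We achieve this with many collectors, each of whom selects a bounded number of resources.

\begin{theorem}\label{thm:main}
 Let $\alpha\ge1$ and $\delta\ge34\lceil\alpha\rceil^3\lceil e^\alpha\rceil$.
 There is a $\delta$-share game $\mathcal B_\alpha$ without an $\alpha$-NE.
\end{theorem}

\begin{proof}
 Let $\sigma=4ak=2P$ and $\Delta=34a^3k$, and use the away tasks (II).
 We add $|V|$ collectors.
 Collector $j$ has a resource $q_j$ of his own, an idle task $c_j$ and an active task $c_{j,W}$ for every $W\subseteq V$ with $|W|\le M$.
 The budgets and demands are as follows.
 \begin{center}
 \begin{tabular}{r|c|c|c}
  Resource & $r_w$, $w\in V$ & $p$ & $q_j$\\ \hline
  Budget & $1$ & $P$ & $K$\\ \hline\hline
  home task $h_v$ & $\Delta$ if $w=v$ & $0$ & $0$\\
  away task $t_{v,L}$ & $1$ if $w\in L$ & $2a$ & $0$\\
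  idle task $c_j$ & $0$ & $0$ & $K$\\
  active task $c_{j,W}$ & $\sigma$ if $w\in W$ & $\Delta P$ & $0$
 \end{tabular}
 \end{center}
 This is a $\Delta$-share game, and $\Delta\le\delta$.
 Assume that it has an $\alpha$-NE, and let $\gamma$ be the number of active collectors in it.
 We show that $|A|\le g$ and $\gamma=0$, which contradicts Lemma~\ref{lem:harmonic}.

 First, we bound $\gamma$ in terms of $|A|$.
 An active collector could earn $K$ by becoming idle, so his utility is at least $K/a=4P$.
 He gets at most $P$ from the pool.
 From occupied resources, he gets at most
 \begin{equation}\label{eq:leak}
  \frac{M\sigma}{\Delta}=\frac{32}{34}P\le P.
 \end{equation}
 So he gets at least $2P=\sigma$ from vacant resources.
 These have a total budget of $|A|$, and hence
 \begin{equation}\label{eq:gamma}
  \sigma\gamma\le|A|.
 \end{equation}
 In particular $\gamma<|V|$, so some collector is idle.

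 Call a resource $r_w$ \emph{light} if its load is less than $\sigma$.
 There are fewer than $M$ light resources.
 Otherwise, an idle collector could select $M$ of them and raise his utility from $K$ to more than $M/2=aK$.

 Next, we bound $|A|$.
 By (\ref{eq:gamma}), the total load of the vacant resources is at most
 \[
  k|A|+M\sigma\gamma\le(k+M)|A|\le17a^3k|A|=\frac{\Delta}{2}|A|.
 \]
 So for at least half of the providers $v\in A$, the load of $r_v$ is at most $\Delta$.
 Each of them would earn at least $1/2$ at home and therefore has a utility of at least $1/(2a)$.
 The resources $r_w$ that are not light contribute at most $k/\sigma=1/(4a)$ to this utility.
 The rest, at least $1/(4a)$, comes from the light resources and the pool.
 Their total budget is at most $M+P\le18a^3k$.
 It follows that $|A|/(8a)\le18a^3k$, that is, $|A|\le g$.

 Finally, suppose $\gamma\ge1$.
 By (\ref{eq:gamma}), the set $A$ is not empty.
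 It induces an acyclic subgraph of $D$, so some $v\in A$ has no out-neighbor in $A$.
 All resources $r_w$ used by $v$ are then occupied, and the pool has load at least $\Delta P$.
 His utility is thus at most
 \[
  \frac{k+2a}{\Delta}\le\frac{3k}{\Delta}=\frac{3}{34a^3}<\frac1{10a^3}.
 \]
 By (\ref{eq:gamma}), the load of $r_v$ is at most $|A|+\sigma\gamma\le2g$.
 At home, $v$ would earn at least
 \[
  \frac{\Delta}{\Delta+2g}=\frac{34}{34+288a}>\frac{1}{10a}.
 \]
 Since $a^2\ge\alpha$, this is an $\alpha$-move.
 Hence $\gamma=0$, which completes the proof.
\end{proof}

\begin{corollary}
 For $\delta\ge e^{10}$, we have $\ln\delta-3\ln\ln\delta-4\le\alpha_\delta\le\ln\delta-\ln\ln\delta+7$.
\end{corollary}

\begin{proof}
 The upper bound follows from Corollary~\ref{cor:beta}.
 For the lower bound, let $\lambda=\ln\delta$ and $\alpha=\lambda-3\ln\lambda-4$.
 We may assume $\alpha\ge1$.
 Then $\lceil\alpha\rceil\le\lambda$ and $\lceil e^\alpha\rceil\le\frac32e^\alpha$.
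 So $34\lceil\alpha\rceil^3\lceil e^\alpha\rceil\le51e^{-4}\delta\le\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

The game $\mathcal B_\alpha$ acquires an exact equilibrium as soon as an outside player takes over the pool.
This leads to a hardness result with an arbitrary constant gap.
We assume that the input lists all strategies explicitly and that budgets and demands are rational.

\begin{theorem}
 Fix a rational $\alpha\ge1$ and any $\delta\ge34\lceil\alpha\rceil^3\lceil e^\alpha\rceil$.
 It is {\sf NP}-hard to distinguish $\delta$-share games that have a NE from those that have no $\alpha$-NE.
 Deciding whether a $\delta$-share game has an $\alpha$-NE is {\sf NP}-complete.
\end{theorem}

\begin{proof}
 Membership in {\sf NP} follows by checking all deviations from a given profile.
 For hardness, we reduce from exact cover by 3-sets.
 An instance is a set $\mathcal U$ of size $3m$ and a nonempty family $\mathcal W$ of three-element subsets.
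 The question is whether $m$ of these subsets cover $\mathcal U$.

 We extend $\mathcal B_\alpha$, whose size is a constant.
 Every element of $\mathcal U$ becomes a resource with budget $B=2aP$.
 We add $m$ \emph{set players}.
 Each of them has one task for every set in $\mathcal W$, with demand $\Delta B$ on its three elements.
 We also add a \emph{switch player}.
 He either \emph{blocks} the pool with a demand of $\Delta P$ or places a demand of $B$ on one element of his choice.
 The result is a $\delta$-share game that can be built in polynomial time.

 Suppose there is a cover.
 Let the set players choose its $m$ sets and let the switch player block the pool.
 Let all providers be at home and all collectors be idle.
 Every set player earns $3B$, which is the most he can get.
 The switch player earns $P$, and a deviation gives him $B/(\Delta+1)\le P$.
 A provider earns $1$, and a deviation gives him at most $(k+2a)/\Delta<1$.
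 A collector earns $K$, and by (\ref{eq:leak}) a deviation gives him at most $2P<K$.
 So this profile is a NE.

 Suppose there is no cover, and consider any profile.
 Some element is not used by any set player.
 If the switch player blocks the pool, he earns at most $P$ and can obtain $B>\alpha P$ from that element.
 If he does not, the providers and collectors have the same utilities as in $\mathcal B_\alpha$, both before and after any deviation.
 By Theorem~\ref{thm:main}, one of them has an $\alpha$-move.
\end{proof}

\section{Ordered Budget Games}

The ordered games of \cite{DRS14} differ from standard games in two ways.
Budgets are handed out sequentially, and newly chosen tasks are served last.
We show that the first feature alone gives no guarantee of stability.
Unlike in standard games, it does not help to bound the demands by the budgets.

\begin{theorem}
 For every $\alpha\ge1$, there is an ordered budget game with fixed orders that has no $\alpha$-NE.
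 In this game, every player chooses one of two tasks, and $t(r)\in\{0,b_r\}$ for all tasks $t$ and resources $r$.
\end{theorem}

\begin{proof}
 We modify the game of Theorem~\ref{thm:two}.
 Replace $p$ and each $r_v$ by $|V|!$ copies, one for every linear order of $V$, and divide the original budget evenly among the copies.
 A task that was connected to the original resource is fully connected to all its copies.
 On each copy, the home tasks come first and the active task of the collector comes next.
 The away tasks follow in the linear order of that copy, and the idle task is last.
 The resource $q$ is unchanged and has an arbitrary order.

 Each copy pays its whole budget to the first chosen task connected to it.
 So a provider at home earns exactly $1$.
 If the collector is active, he earns $P+|A|$ and all providers in $A$ earn $0$.
 If he is idle, then by symmetry the total budget of the pool and of each vacant resource is split equally among the chosen away tasks connected to it.

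 Assume that there is an $\alpha$-NE.
 If the collector is active in it, then $A=\emptyset$, and he can raise his utility from $P$ to $K>\alpha P$.
 So he is idle, and $P+|A|\le aK$.
 In particular, $|A|\le g$.
 As in Lemma~\ref{lem:harmonic}, there is a provider $v\notin A$ with $A\subseteq N^+(v)$.
 If $|A|<k$, going away earns him at least $P/k=2a>\alpha$ from the pool.
 Otherwise, enumerate $A$ as in that lemma.
 He would share the copies of $r_{w_j}$ with at most $j-1$ other providers and earn at least $H_k>\alpha$ in total.
 In both cases he has an $\alpha$-move, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AHLNVW}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
\newblock Large supports are required for well-supported Nash equilibria.
\newblock In \emph{APPROX/RANDOM}, 2015. arXiv:1504.03602.

\bibitem{CR09}
H.-L.~Chen and T.~Roughgarden.
\newblock Network design with weighted players.
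\newblock \emph{Theory of Computing Systems}, 45(2):302--324, 2009.

\bibitem{CGGPW}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, D.~Po\c{c}as, and C.~Waldmann.
\newblock Existence and complexity of approximate equilibria in weighted congestion games.
\newblock \emph{Mathematics of Operations Research}, 2023. arXiv:2002.07466.

\bibitem{DFRS15}
M.~Drees, M.~Feldotto, S.~Riechers, and A.~Skopalik.
\newblock On existence and properties of approximate pure Nash equilibria in bandwidth allocation games.
\newblock In \emph{SAGT}, 2015. arXiv:1507.02908.

\bibitem{DFRS18}
M.~Drees, M.~Feldotto, S.~Riechers, and A.~Skopalik.
\newblock Pure Nash equilibria in restricted budget games.
\newblock \emph{Journal of Combinatorial Optimization}, 2018. doi:10.1007/s10878-018-0269-7.

\bibitem{DRS14}
M.~Drees, S.~Riechers, and A.~Skopalik.
\newblock Budget-restricted utility games with ordered strategic decisions.
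\newblock In \emph{SAGT}, 2014. arXiv:1407.3123.

\bibitem{Haight}
J.~A.~Haight.
\newblock Difference covers which have small $k$-sums for any $k$.
\newblock \emph{Mathematika}, 20:109--118, 1973.

\bibitem{Ruzsa}
I.~Z.~Ruzsa.
\newblock More differences than multiple sums.
\newblock arXiv preprint, 2016.

\bibitem{SSZ26}
G.~Siialov, A.~Suzdaltsev, and I.~Zhukov.
\newblock Congestion games with resource-dependent weights and weight-scaled payoff functions.
\newblock arXiv:2612.37137, 2026.

\end{thebibliography}

\end{document}
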